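# Tight Approximation Exponents for Max-Guarantee LTL$_f$ Synthesis with Fixed Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-guarantee synthesis asks for a most valuable set of LTL$_f$ objectives that an agent can promise in advance. The known algorithms are exponential in the number $n$ of objectives, even when every objective is small. We determine how much approximation can help when the objectives are instances of a fixed finite set of templates, each referring to $a\ge2$ processes. We first give a polynomial-time algorithm with ratio $O(n^{1-1/a})$. We then show, with no complexity assumption, that this exponent is optimal for deterministic algorithms. For every rational $\gamma\in(1/a,1)$, ratio $n^{1-\gamma}$ is achievable in time $2^{O(n^\gamma)}$, but for a suitable single template it is not achievable in time $O(2^{n^\gamma})$. Finally, we consider telling realisable specifications from those with fewer than $n^\gamma$ jointly realisable objectives. Advice that depends only on $n$ moves the tractability threshold of this problem from $\gamma=1/a$ to $\gamma=2/(a+1)$.

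## 1 Introduction

Synthesis from LTL$_f$ specifications produces strategies that complete a task however the environment behaves [De Giacomo and Vardi, 2015]. An agent with many tasks can rarely promise all of them. Cao, Schewe, Tang and Zhu [2026] therefore study *max-guarantee* synthesis, which selects a most valuable realisable set of objectives in advance, and *max-observation* synthesis, which counts what each execution achieves. They solve the former in time $O(2^n|\mathcal A|)$, where $\mathcal A$ is the product of the automata of the $n$ objectives, and they show that both problems are 2EXPTIME-complete.

This hardness comes from one large formula, and it says nothing about many small ones. Consider a fleet of robots with a requirement such as "whenever robot $u$ calls, robot $v$ eventually docks", imposed on some of the pairs $(u,v)$. Every objective is an instance of one *template* of arity two and has an automaton of constant size. The product is nevertheless exponential in $n$.

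Can we save time by promising less than the optimum? A naive method splits the objectives into blocks of size $k$, solves each block exactly, and keeps the best answer. This gives ratio $\lceil n/k\rceil$ in time $2^{O(k)}\mathrm{poly}(n)$.

We prove that, for templates of arity $a$, the naive method is optimal up to the constant in the exponent whenever $k\ge n^{1/a+\varepsilon}$. At $k=n^{1/a}$ the cost collapses, since a different algorithm achieves ratio $O(n^{1-1/a})$ in polynomial time. In particular, **for every $\varepsilon>0$ there is one fixed formula whose instances admit no deterministic polynomial-time $n^{1-\varepsilon}$-approximation.** The difficulty lies in having to commit: on the same instances, the max-observation value is always $\Theta(n)$.

Our lower bounds already hold for distinguishing "all $n$ objectives are jointly realisable" from "no $\lfloor n^\gamma\rfloor$ of them are". The deterministic time needed for this task is as follows.

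| Range | Without advice | With advice depending on $n$ |
|---|---|---|
| $0<\gamma<1/a$ | polynomial | polynomial |
| $1/a<\gamma<2/(a+1)$ | $2^{\Theta(n^\gamma)}$ | polynomial, with $O(1)$ bits |
| $2/(a+1)<\gamma\le1$ | $2^{\Theta(n^\gamma)}$ | $2^{\Theta(n^\gamma)}$, even with $n^\gamma$ bits |

The upper bounds hold for every fixed set of templates. The lower bounds are unconditional. They hold for infinitely many $n$, and for a specially constructed template that depends on $a$ and $\gamma$.

Earlier work falls into two groups. The first concerns exact optimisation of several objectives. It includes maximum realisability [Dimitrova et al., 2020], computing all maximal realisable sets of LTL$_f$ goals [Weinhuber et al., 2026], and games on explicit arenas [Kupferman and Shenwald, 2024; Bose et al., 2025]. Unconditional lower bounds for solving games exactly go back to Stockmeyer and Chandra [1979].

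The second concerns hardness of approximation. With objectives of unbounded size, max-guarantee synthesis expresses maximum independent set, so ratio $n^{1-\varepsilon}$ is NP-hard [Zuckerman, 2007]. For constraints of constant size, PCP theorems, including those for games [Condon et al., 1995], give constant gaps. More is impossible there, because random play satisfies a constant fraction of the satisfiable constraints. We obtain polynomial gaps with constant-size objectives, and we use no PCP theorem. We know of no earlier superconstant lower bound in this setting.

The exponent $2/(a+1)$ comes from the study of isomorphic subgraphs of hypergraphs. We adapt the random construction of Erdős, Pach and Pyber [1988]. Bounds matching it up to logarithmic factors are given there for $a=2$, by Gould and Rödl [1993] for $a=3$, and by Horn et al. [2016] for $a=4,5,6$. We prove the variant that we need as Lemma 10.

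## 2 Preliminaries

We write $[a]=\{1,\dots,a\}$. Time bounds refer to deterministic multitape Turing machines.

### 2.1 LTL$_f$ Synthesis

LTL$_f$ formulas are interpreted over finite non-empty traces. Every formula has an equivalent DFA, and LTL$_f$ expresses exactly the trace properties definable in first-order logic with order [De Giacomo and Vardi, 2013].

Atoms are inputs or outputs. In each round the agent sets the outputs, and then the environment sets the inputs. A set of objectives is *realisable* if some agent strategy ensures that every play has a prefix satisfying all of them. Subsets of realisable sets are realisable.

Let $G,V:\Phi\to(0,1]$ be rational value functions, extended to sets by summation. The *max-guarantee value* $\mathrm{opt}(\Phi)$ is the largest $G(\Psi)$ over realisable $\Psi\subseteq\Phi$. The *max-observation value* is the largest $v$ such that the agent can force a prefix whose satisfied objectives have total $V$-value at least $v$.

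One could instead let each objective use its own prefix. Our results also hold under that reading. For the upper bounds, make accepting states absorbing. In the lower bounds, each play has at most one prefix that satisfies any objective.

### 2.2 Hypergraphs and Alternation

An *$a$-graph* $H$ is a finite set of $a$-tuples, called *edges*, in which no vertex occurs in two different coordinates. Its $i$-th *part* is $\mathrm{pr}_i(H)=\{e_i:e\in H\}$, and $|H|$ is its number of edges. Subgraphs are subsets, and isomorphisms preserve coordinates. We say that $H$ *embeds* in $B$ if it is isomorphic to a subgraph of $B$.

We use two classical results.

- **Sunflower lemma** [Erdős and Rado, 1960]. Any family of more than $a!(p-1)^a$ sets of size $a$ contains $p$ sets whose pairwise intersections are all equal.
- **Alternation** [Chandra et al., 1981]. Let $s(\nu)\ge\log\nu$. A language decidable in time $2^{O(s(\nu))}$ on inputs of length $\nu$ is accepted by an alternating machine with read-only input and work space $O(s(\nu))$.

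## 3 Approximate Optimal Synthesis

Fix $a\ge2$ and finite sets of *global* and *local* atoms, each declared an input or an output. Every *process* has its own copy of the local atoms.

**Definition 1 (Template).** A *template* of arity $a$ is an LTL$_f$ formula $\varphi$ over the global atoms and the local atoms of $a$ placeholder processes. Substituting a tuple $e$ of distinct processes gives the objective $\varphi[e]$. For a finite set $T$ of such templates, a *$T$-specification* with $n$ objectives is given by a list of $n$ distinct pairs $(\varphi,e)$, with $\varphi\in T$ and processes numbered within $[an]$.

The set $T$ is fixed, inputs refer to its members by index, and hidden constants may depend on it. For an $a$-graph $B$, let $\varphi[B]=\{\varphi[e]:e\in B\}$. Its realisability depends only on $\varphi$ and the isomorphism type of $B$.

Given a $T$-specification $\Phi$ with $n$ objectives, we can find in polynomial time a template $\varphi$ and an $a$-graph $B$ with
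$$\varphi[B]\subseteq\Phi,\qquad |B|\ge n/(|T|a^a).\tag{1}$$
Take a most frequent template, assign every process a random coordinate, and keep the tuples that respect the assignment. Conditional expectations make this deterministic.

An *$r$-approximation* returns a realisable $\Psi\subseteq\Phi$ with $G(\Psi)\ge\mathrm{opt}(\Phi)/r$.

**Definition 2 (Gap problem).** A *threshold* is an integer function $k$, computable in time $\mathrm{poly}(n)$, with $1\le k(n)\le n$. The problem $\mathrm{Gap}(T,k)$ is to accept a $T$-specification with $n$ objectives if it is realisable, and to reject it if no $k(n)$ of its objectives are jointly realisable.

Testing any $k(n)$ objectives solves this problem. So does any $(n/k(n))$-approximation for unit values, even one that only reports the value of its solution.

**Theorem 1.** *Let $a\ge2$ and let $k$ be a threshold.*

*(a) For every finite set $T$ of templates of arity $a$, max-guarantee synthesis has a polynomial-time $O(n^{1-1/a})$-approximation. It also has an $\lceil n/k(n)\rceil$-approximation running in time $2^{O(k(n))}$ times a polynomial.*

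*(b) Suppose that $k(n)\ge n^\gamma$ for some $\gamma>1/a$ and all large $n$. Then there is a template $\varphi$ of arity $a$ such that $\mathrm{Gap}(\{\varphi\},k)$ cannot be solved in time $O(2^{k(n)})$.*

An algorithm with *advice* also receives a string that depends only on $n$.

**Theorem 2.** *Let $a\ge2$ and let $k$ be a threshold.*

*(a) Suppose that $k(n)\le n^\gamma$ for some $\gamma<2/(a+1)$ and all large $n$. Then, for every finite set $T$ of templates of arity $a$, $\mathrm{Gap}(T,k)$ can be solved in polynomial time with $O(1)$ bits of advice.*

*(b) Suppose that $k(n)\ge n^\gamma$ for some $\gamma>2/(a+1)$ and all large $n$. Then there is a template $\varphi$ of arity $a$ such that $\mathrm{Gap}(\{\varphi\},k)$ cannot be solved in time $O(2^{k(n)})$ with $k(n)$ bits of advice. The same problem is EXPTIME-hard under non-uniform polynomial-time many-one reductions.*

Theorem 1(a) is proved in Section 4, both lower bounds in Sections 5 and 6, and Theorem 2(a) in Section 7. Between the two exponents the gap problem has polynomial-size circuits. Its intractability there could therefore not be shown by NP-hardness, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

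In all our hard instances, each objective is realisable on its own. On such instances, max-observation behaves very differently.

**Proposition 3.** *If every objective of a $T$-specification $\Phi$ is realisable on its own, then its max-observation value is $\Theta(V(\Phi))$.*

*Proof.* Let $b$ bound the number of atoms and the number of DFA states of each template. Each objective has a strategy that satisfies it within $b$ rounds and prescribes at most $b$ outputs per round.

Fix an environment strategy. A uniformly random agent follows the strategy of any given objective with probability at least $2^{-b^2}$. So, in some play, objectives of total value at least $2^{-b^2}V(\Phi)$ are each satisfied by one of the first $b$ prefixes. One of these prefixes has value at least $2^{-b^2}V(\Phi)/b$. No environment strategy prevents this value, so by determinacy of finite games the agent can force it. The upper bound $V(\Phi)$ is trivial. ∎

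## 4 Approximation Algorithms

A *sunflower with core $S\subseteq[a]$* is a set of objectives with a common template, whose tuples agree on $S$ and share no process outside $S$. In the robot example, the sunflowers are stars and matchings.

**Lemma 4.** *Realisability of a sunflower is decidable in polynomial time. It depends only on the template, the core and the number of objectives.*

*Proof.* Sunflowers with the same three parameters differ by a renaming of atoms. To decide realisability we use the standard counting abstraction (see, e.g., Bertrand et al. [2019]).

The objectives are copies of one DFA, which read some shared atoms and some private atoms. Up to permuting the copies, a product state is given by the number of copies in each DFA state. A move is given by the values of the shared atoms and the number of copies with each combination of state and private values chosen so far in the round. These are integer vectors of constant dimension. The resulting reachability game has polynomial size and the same winner. ∎

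The polynomial-time algorithm has three steps.

**Step 1: Sorting.** Order $\Phi$ by non-increasing value. Let $\Phi_h$ consist of the first $h$ objectives.

**Step 2: Sunflower Construction.** For every $h$, every objective in $\Phi_h$ and every $S\subseteq[a]$, greedily extend that objective to an inclusion-maximal sunflower in $\Phi_h$ with core $S$.

**Step 3: Game Solving.** Remove objectives from each sunflower, one at a time, until it is realisable. Return the most valuable result.

*Proof of Theorem 1(a).* By Lemma 4, these steps take polynomial time. Let $w$ be the value returned, and let $g_1\ge\dots\ge g_s$ be the values in an optimal realisable set.

Fix $j\le s$, and let $h$ be least such that $\Phi_h$ contains $j$ members of that set. All values in $\Phi_h$ are at least $g_j$. By (1) and the sunflower lemma, these $j$ members contain a sunflower $\Sigma$ of size $p=\Omega(j^{1/a})$, which is realisable.

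Step 2 builds a maximal sunflower $\Sigma'\subseteq\Phi_h$ from a member of $\Sigma$, using the same core. Each member of $\Sigma$ belongs to $\Sigma'$ or shares a process outside the core with a member of $\Sigma'$. Hence $|\Sigma'|\ge p/a$. By Lemma 4, Step 3 keeps at least $\min(p,|\Sigma'|)\ge p/a$ of its objectives. Thus $w=\Omega(g_jj^{1/a})$ for every $j$, and
$$\mathrm{opt}(\Phi)=\sum_{j\le s}g_j=O\Big(w\sum_{j\le n}j^{-1/a}\Big)=O(wn^{1-1/a}).$$

For the second claim, split $\Phi$ into $\lceil n/k\rceil$ blocks of at most $k$ objectives. The arena of a block has $2^{O(k)}$ states and letters, so the algorithm of Cao et al. solves it within the stated time. Some block contains a $1/\lceil n/k\rceil$ fraction of the value of an optimal set. ∎

## 5 Realisable Sets of a Single Template

A lower bound has to overcome two obstacles. The agent may discard almost all objectives, so no particular objective can be relied on. Also, in a positive instance the agent must satisfy every objective, even if the environment misbehaves on atoms that most objectives cannot see. We show that the retained objectives can nevertheless compute on the hypergraph that they form.

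**Definition 3 (Nameable).** Given $C_1,\dots,C_t\subseteq H$, the *name* of a vertex is the vector of its degrees in $C_1,\dots,C_t$. The $a$-graph $H$ is *$t$-nameable* if, for some choice of these sets, distinct vertices of the same part have distinct names.

**Theorem 5.** *Let $t\ge1$. Let $\mathcal W$ be an isomorphism-closed class of non-empty $a$-graphs, with membership of $H$ decidable in time $2^{O(|H|)}$. There is a template $\varphi$ of arity $a$ such that, for every $a$-graph $B$, the specification $\varphi[B]$ is realisable iff no $t$-nameable subgraph of $B$ belongs to $\mathcal W$.*

### 5.1 From Programs to Templates

**Step 1: Edge Programs.** An *edge program* is a finite control-flow graph with finitely many *registers*. When it runs on an $a$-graph $H$, each register holds a subset of $H$. An *expression* is a Boolean combination of registers, with complements taken in $H$. Each location carries one of the following instructions.

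1. $R:=\emptyset$.
2. $\mathsf{add}_I(R)$, where $\emptyset\ne I\subseteq[a]$. A designated player marks a set of vertices. Every edge $e$ with $e_i$ marked for all $i\in I$ is added to $R$.
3. A branch, at which a designated player chooses one of two successors.
4. $\mathsf{assert}\ \mathrm{pr}_i(E)\subseteq\mathrm{pr}_i(F)$, for expressions $E$ and $F$.
5. $\mathsf{assert}\ E\ne\emptyset$.

Locations other than branches have one successor. A program begins by clearing all registers and never returns to its initial location. The agent wins if an assertion fails, and the environment wins otherwise. This *program game* is a finite reachability game, so it is determined.

**Step 2: Template Construction.** Each process $u$ has one input and one output, with which the two players mark $u$. In every round the agent announces a location through global outputs, and it controls a further global output $\mathit{stop}$. One global input gives the environment's choice at its branches.

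For a tuple $e$ and a trace, we use the following terms.

- $e$ *is in* $R$ in a round if an earlier round added it to $R$, according to the announced instruction and the designated player's marks, and no round in between cleared $R$. This also defines membership in expressions.
- $e$ is *released* in a round that announces instruction 4 if $e$ is in $E$ and the agent does not mark $e_i$. It is *live* if it was not released in an earlier round.
- $e$ *objects* in a round that announces instruction 4 if it is live, it is in $F$, and the agent does not mark $e_i$.

A finite trace satisfies $\varphi[e]$ iff the following conditions hold.

- **(C1)** The first announced location is the initial one. Each later location is either the initial one (a *restart*) or a successor of the previous one. After a branch of the environment, this must be the successor that it chose.
- **(C2)** $e$ never objects.
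- **(C3)** $\mathit{stop}$ holds in the last round and in no other. That round announces some $\mathsf{assert}\ E\ne\emptyset$, and $e$ is not a live member of $E$.

These conditions are first-order, and they mention only global atoms and atoms of $e_1,\dots,e_a$. They therefore define an LTL$_f$ template. Restarting after every loss, of which there can be only finitely many, is an idea familiar from lossy counter machines [Mayr, 2003].

**Lemma 6.** *The specification $\varphi[B]$ is realisable iff the agent wins the program game on every $H\subseteq B$.*

*Proof.* **(⇐)** Let $H$ be the set of live edges, initially $B$. The agent follows a winning strategy for the program game on $H$, evaluating all expressions within $H$.

At instruction 4 it marks exactly $\mathrm{pr}_i(F)$, so no edge objects. If the assertion holds, no live edge is released. If it fails, some live edge is released, and the agent restarts with the smaller set $H$.

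There are at most $|B|$ restarts. After the last one, the agent's strategy reaches a failing assertion, which must be some $\mathsf{assert}\ E\neq\emptyset$. The registers depend only on earlier rounds, so the agent can set $\mathit{stop}$ in that round. Conditions (C1)–(C3) then hold for every $e\in B$.

**(⇒)** Suppose that the environment wins the program game on some $H\subseteq B$. Our programs will assert $H\ne\emptyset$ immediately after clearing the registers, and we make this a standing convention for all edge programs. Thus $H$ is non-empty.

Let the environment follow its winning strategy on $H$, beginning afresh at each restart. Suppose that some prefix of the play satisfies $\varphi[H]$. By (C1), the registers restricted to $H$ evolve between restarts as in the program game. Hence every announced assertion holds in $H$.

By induction on the rounds, all edges of $H$ stay live. Indeed, at instruction 4, condition (C2) forces the agent to mark all of $\mathrm{pr}_i(F)$, and this set contains $\mathrm{pr}_i(E)$. In the last round, $E$ therefore contains a live edge of $H$. This contradicts (C3). ∎

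### 5.2 From Turing Machines to Programs

**Step 3: Derived Operations.** We use operations whose outcome may be left to the environment. A program fragment *implements* such an operation if both of the following hold:

- the environment can force it to end with any permitted outcome and no failed assertion;
- the agent can force it either to fail an assertion or to end with a permitted outcome.

Each fragment has its own scratch registers. Replacing operations by fragments that implement them preserves the winner. Below, $E$ does not mention $R$, which can be arranged by computing into a scratch register and copying.

*Tests.* Instruction 4 with $F=\emptyset$ asserts $E=\emptyset$, so we can also assert inclusions between expressions. To test whether $E$ is empty, the environment branches, and the answer that it chose is asserted.

*Picking an edge.* To make $R$ a singleton subset of a non-empty $E$, clear $R$, let the environment perform $\mathsf{add}_{[a]}(R)$, and assert $\emptyset\ne R\subseteq E$. Then clear $Z$ and let the agent perform $\mathsf{add}_{[a]}(Z)$. Finally, the environment chooses between asserting $R\cap Z=\emptyset$ and asserting $R\subseteq Z$.

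Marking the vertices of one edge adds only that edge. If $R$ is a singleton, one of the two final assertions holds. If $|R|\ge2$, the agent puts exactly one edge of $R$ into $Z$, and both fail.

*Assignment.* For $R:=E$, clear $R$. While $E\setminus R\ne\emptyset$, pick a singleton $P\subseteq E\setminus R$, let the environment perform $\mathsf{add}_{[a]}(R)$, and assert $P\subseteq R\subseteq E$. The loop ends because $R$ grows.

*Neighbourhoods.* Let $N_i(E)=\{e\in H:e_i\in\mathrm{pr}_i(E)\}$. For $R:=N_i(E)$, clear $R$ and let the environment perform $\mathsf{add}_{\{i\}}(R)$. Then assert $E\subseteq R$ and $\mathrm{pr}_i(R)\subseteq\mathrm{pr}_i(E)$.

*Loops and counters.* We visit each edge once by repeatedly picking and removing edges from a copy of $H$. With a branch inside this loop, the environment can choose an arbitrary subset of $H$. Through its cardinality, a register also serves as a counter with range $0,\dots,|H|$. The operations above allow us to increment, decrement, copy and compare counters, and to test for both ends of the range.

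**Step 4: Machine Simulation.** We keep one tape cell on every edge, as in mediated population protocols [Michail et al., 2011]. The names put these cells in order.

**Lemma 7.** *For $t$ and $\mathcal W$ as in Theorem 5, there is an edge program whose game the environment wins on $H$ iff $H$ is $t$-nameable and belongs to $\mathcal W$.*

*Proof.* After clearing the registers and asserting $H\neq\emptyset$, the program lets the environment choose $C_1,\dots,C_t$. Let $h=|H|$. For a picked edge $e$, the name of $e_i$ consists of the counter values $|C_s\cap N_i(\{e\})|$ for $s\in[t]$. The program loops over all pairs of edges $e,f$ and all $i\in[a]$. It fails an assertion if $f\notin N_i(\{e\})$ while $e_i$ and $f_i$ have the same name.

Call the concatenated names of $e_1,\dots,e_a$ the *code* of $e$. Codes are now distinct, and the program can compare them lexicographically. One loop finds the first or last edge in this order, or the predecessor or successor of a given edge.

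Let $w$ list all codes in order, with each number $c$ written as $1^c0^{h-c}$. This word has length $\nu=ath^2$ and describes an isomorphic copy of $H$. The words of this format that describe members of $\mathcal W$ are decidable in time $2^{O(\sqrt\nu)}$. They are therefore accepted by an alternating machine $M$ with work space $O(h)$. By adding a step counter and enlarging the alphabet, we may assume that all branches halt and that $M$ has one work tape of $h$ cells.

The program simulates $M$ on $w$ as follows.

- The state of $M$ is kept in the location.
- The edges, in order, are the work cells. There is one register for each tape symbol and a singleton register for the head.
- The input head consists of a singleton register, an index in $[at]$ kept in the location, and an offset counter. The symbol under it is found by comparing the offset with the indexed entry of the edge's code.

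The environment makes the existential choices, and the agent makes the universal ones. Acceptance leads to an idle loop, and rejection to a failing assertion. The environment thus wins iff it can supply distinct names and $M$ accepts. ∎

Lemmas 6 and 7 together prove Theorem 5.

## 6 Lower Bounds

We construct *hosts*: $a$-graphs that can be identified from any sufficiently large subgraph. Theorem 5 then lets us prescribe the answer of the gap problem on each host.

### 6.1 Host Construction

Fix an integer $q\ge3$, and put $\rho=1/q$ and $\lambda=2aq$. Let $m$ be a power of $4^q$, and put $\ell=m^\rho$.

**Lemma 8.** *For all sufficiently large such $m$, the following can be computed in time $2^{O(m\ell)}$.*

*(i) An $a$-graph $B_m$ with at most $m$ vertices per part and exactly $m^{a-2\rho}$ edges. For $1\le v\le m^{\rho/(2a)}$, any $v$ of its vertices span fewer than $\lambda v$ edges.*

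*(ii) Subgraphs $B_{m,z}\subseteq B_m$ for $z\in\{0,1\}^\ell$, each with exactly $m^{(a+1)/2-3\rho}$ edges. No $a$-graph with $\lambda m$ edges embeds in both $B_{m,z}$ and $B_{m,z'}$ for $z\ne z'$.*

*Given $\mathrm{poly}(m)$ bits that depend only on $m$, the graph $B_{m,z}$ can be computed from $z$ in time $\mathrm{poly}(m)$.*

*Proof.* The values of a random polynomial of degree less than $2\lambda m$ over the field of size $2^\ell m^a$ are uniform and $2\lambda m$-wise independent. By truncation, they give uniform choices from any set whose size is a smaller power of two. There are $2^{O(m\ell)}$ such polynomials. We use one for (i) and another for (ii).

**(i)** Take $a$ disjoint sets of $m$ vertices, and include each of the $m^a$ tuples with probability $m^{-\rho}$. By Chebyshev's inequality, at least $m^{a-2\rho}$ tuples are included with probability $1-o(1)$. The probability that the sparsity condition fails is at most
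$$\sum_{1\le v\le m^{\rho/(2a)}}(am)^v\,(v^am^{-\rho})^{\lambda v}\le\sum_{v\ge1}(am^{1-a})^v=o(1).$$
Fix a successful polynomial and delete surplus edges.

**(ii)** Split $B_m$ into $m^{(a+1)/2-3\rho}$ blocks of $Q=m^{(a-1)/2+\rho}$ edges. For each $z$ and each block, use one value of the polynomial to select an edge of that block for $B_{m,z}$.

A violation consists of strings $z\ne z'$, a permutation of each of the $a$ vertex sets, and $\lambda m$ tuples that lie in $B_{m,z}$ and whose images lie in $B_{m,z'}$. Each such event is impossible or has probability $Q^{-2\lambda m}$. The total probability is at most
$$4^\ell(m!)^a\binom{m^a}{\lambda m}Q^{-2\lambda m}\le4^\ell m^{am}\Big(\frac{m^{a-1}}{Q^2}\Big)^{\lambda m}=4^\ell m^{-3am}<1.$$

Both conditions can be checked in time $2^{O(m\log m)}$, so exhaustive search finds suitable polynomials in time $2^{O(m\ell)}$. For the last claim, supply $B_m$, the field and the second polynomial. ∎

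### 6.2 Prescribing the Answers

Let $k$ and $\gamma$ be as in Theorem 1(b) or Theorem 2(b). Starting from a large power $m_1$ of $4^q$, put $m_{j+1}=m_j^{2a^2q}$ and $\ell_j=m_j^\rho$. The *hosts of scale $j$* are as follows.

- For Theorem 1(b), the only host is $B_{m_j}$, with $n_j=m_j^{a-2\rho}$ edges.
- For Theorem 2(b), the hosts are the graphs $B_{m_j,z}$, with $n_j=m_j^{(a+1)/2-3\rho}$ edges each.

Put $k_j=k(n_j)$. In the first case $a\gamma>1$, and in the second $(a+1)\gamma/2>1$. We can therefore choose $q$, and then $m_1$, so large that for all $j$
$$k_j\ge2am_j\ell_j,\qquad \ell_j\ge\lambda,\qquad 2^{\ell_j-1}>m_j^a\ge k_j.\tag{2}$$
In particular, the hosts of scale $j$ are computable in time $2^{O(k_j)}$.

**Lemma 9.** *Declare some hosts to be negative, so that the negative hosts of scale $j$ are computable in time $2^{O(k_j)}$. Then there is a template $\varphi$ with the following property for every $j$ and every host $B$ of scale $j$. If $B$ is negative, no $k_j$ objectives of $\varphi[B]$ are jointly realisable. Otherwise $\varphi[B]$ is realisable.*

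*Proof.* Let $\mathcal W$ consist of the $a$-graphs that, for some $j$, have at least $k_j/2$ edges and embed in a negative host of scale $j$.

To decide whether $H\in\mathcal W$, we need only consider scales with $m_j\le k_j/2\le|H|$. For each of them, compute the negative hosts and try the at most $(m_j!)^a$ injections into each. This takes time $2^{O(|H|)}$. Let $\varphi$ be the template of Theorem 5 for $\mathcal W$ and $t=aq$.

**Negative hosts.** Take any $k_j$ edges of $B$. While some vertex has positive degree less than $\ell_j$, delete its edges. Fewer than $am_j\ell_j\le k_j/2$ edges are deleted, so the remaining graph $H$ lies in $\mathcal W$.

It is also $t$-nameable. Reserve $q$ of the sets $C_s$ for each part. The vertices of that part have disjoint sets of at least $\ell_j$ incident edges, so their degrees in these $q$ sets can be chosen freely from $\{0,\dots,\ell_j-1\}$. This provides $\ell_j^q=m_j$ names. By Theorem 5, the chosen objectives are unrealisable.

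**Other hosts.** Suppose that some $H\subseteq B$ has at least $k_i/2$ edges and embeds in a negative host of scale $i$.

- If $i>j$, then $|H|\ge m_i>m_j^a\ge|B|$, which is impossible.
- If $i=j$, then $H$ has at least $\lambda m_j$ edges and embeds in two different hosts of this scale. This contradicts Lemma 8(ii), or the fact that there is only one host.
- If $i<j$, then $H$ has at most $am_i\le m_i^a\le m_j^{\rho/(2a)}$ vertices. Since $H\subseteq B_{m_j}$, Lemma 8(i) and (2) give $|H|<\lambda am_i\le k_i/2$, a contradiction.

Hence no subgraph of $B$ lies in $\mathcal W$, and $\varphi[B]$ is realisable. ∎

No single edge belongs to $\mathcal W$, so every instance of $\varphi$ is realisable on its own, as stated before Proposition 3.

### 6.3 Diagonalisation

Let $M_1,M_2,\dots$ list every deterministic machine infinitely often, with $M_j$ computable in time $\mathrm{poly}(j)$. Since $j\le k_j$, simulating $4^{k_j}$ steps of $M_j$ on a host of scale $j$ takes time $2^{O(k_j)}$.

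The input that describes $\varphi[B]$ is determined by the edges of $B$, whatever the template $\varphi$ is. We can therefore run machines on it before defining $\varphi$.

*Proof of Theorem 1(b).* Declare $B_{m_j}$ negative iff $M_j$ accepts it within $4^{k_j}$ steps, and take $\varphi$ from Lemma 9. Let $M$ run in time $O(2^{k(n)})$, and choose $j$ with $M_j=M$ so large that $M$ halts on $B_{m_j}$ within $4^{k_j}$ steps.

If $M$ accepts, then no $k_j$ objectives are jointly realisable. If it rejects, then the specification is realisable. Either way, $M$ is wrong. ∎

*Proof of Theorem 2(b).* We use the first bit of $z$ to divide the hosts between the two claims.

**Advice.** We use the standard halving argument. By (2), there are at least $k_j+1$ strings $z\in\{0,1\}^{\ell_j}$ that begin with $1$. Process the first $k_j+1$ of them in order. Maintain a set of surviving advice strings, initially all strings of length at most $k_j$.

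Declare $B_{m_j,z}$ negative iff $M_j$ accepts it within $4^{k_j}$ steps for at least half of the survivors. Discard the survivors for which $M_j$ fails to give the declared answer within that time. At least half are discarded each time, so none remains at the end. The procedure takes time $2^{O(k_j)}$.

**Hardness.** Fix an EXPTIME-complete language $L$ decidable in time $2^{O(|w|)}$. For $z=0w10\cdots0$, declare $B_{m_j,z}$ negative iff $w\notin L$. No other host is negative.

Take $\varphi$ from Lemma 9. A machine that runs in time $O(2^{k(n)})$ equals $M_j$ for arbitrarily large $j$. For such $j$ and every advice string, it errs on some host of scale $j$.

To reduce $L$ to the gap problem, map $w$ to $\varphi[B_{m_j,z}]$, where $j$ is least with $\ell_j\ge|w|+2$ and $z=0w10\cdots0$. Consecutive scales are polynomially related, so $m_j$ is polynomial in $|w|$. By Lemma 8, this map is computable in polynomial time with polynomial advice. ∎

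## 7 The Gap Problem with Advice

The proof of Theorem 2(b) uses many hosts of one size with no large common subgraph. We now show that, below the exponent $2/(a+1)$, coarse degree statistics already force such a subgraph.

For $J\subseteq[a]$, a *$J$-class* of an $a$-graph is a maximal set of edges that agree on the coordinates in $J$. Let $d_J(e)$ be the size of the $J$-class of $e$.

**Lemma 10.** *Let $\Lambda\ge1$, $0<\beta\le1$, and $D_J>0$ for $J\subseteq[a]$. Call an edge $e$ typical if $D_J\le d_J(e)\le\Lambda D_J$ for all $J$. Let $B$ and $B'$ be $a$-graphs that each have at most $n$ edges and at least $\beta n$ typical edges. Then they have isomorphic subgraphs with $\Omega(\beta^4\Lambda^{-4}n^{2/(a+1)})$ edges, where the constant depends only on $a$.*

*Proof.* We treat $B$ and $B'$ as vertex-disjoint. Put $K=\lfloor n^{2/(a+1)}\rfloor$, $c=a2^{a+3}$ and $\tau=c\Lambda^2/K$. We split the coordinates into three groups. On the first, the chosen edges will all agree. On the second, we pair vertices by random colours. On the third, the chosen edges will be disjoint.

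**Constant coordinates.** Choose $S\subseteq[a]$ maximising $D_SK^{|S|/2}$. Put $A=[a]\setminus S$ and $\delta_J=D_{S\cup J}/D_S$ for $J\subseteq A$. By maximality,
$$\delta_J^2K^{|J|}\le1.\tag{3}$$
The typical edges of $B$ lie in at most $n/D_S$ of its $S$-classes. So one $S$-class contains a set $H$ of at least $\beta D_S$ typical edges. Choose $H'\subseteq B'$ in the same way. For $I\subseteq J\subseteq A$, typicality gives the following in both $H$ and $H'$:

- a $J$-class has at most $\Lambda\delta_JD_S$ edges;
- an $I$-class splits into at most $\Lambda\delta_I/\delta_J$ many $J$-classes.

**Coloured coordinates.** Start with $P=\emptyset$. While there are $j\in A\setminus P$ and $J\subseteq P$ with
$$\delta_{J\cup\{j\}}\,\delta_J\,K^{|J|}\ge\tau,\tag{4}$$
add $j$ to $P$ and record $J(j)=J$. Note that $j\notin J(j)$.

Colour the vertices of $H$ and $H'$ in the coordinates of $P$ independently and uniformly with $K$ colours. A pair $(f,f')\in H\times H'$ is *$J$-matched* if $f_i$ and $f'_i$ have the same colour for all $i\in J$. Let $M$ be the set of $P$-matched pairs. Its expected size is
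$$\mu=|H||H'|K^{-|P|}\ge\beta^2D_S^2K^{-|P|}.$$

Fix $(e,e')$ and condition on $(e,e')\in M$. Colours in different coordinates remain independent. For $J\subseteq P$, a pair $(f,f')$ is now $J$-matched with probability $K^{|I|-|J|}$, where $I=\{i\in J:f_i=e_i\text{ and }f'_i=e'_i\}$.

Let $j\in P$ and $J=J(j)$. Call a vertex in coordinate $j$ *active* if it occurs in a $J$-matched pair. The number of such vertices in $H$ is at most the number of $J$-matched pairs consisting of a $(J\cup\{j\})$-class of $H$ and a $J$-class of $H'$. By (3) and (4), its conditional expectation is at most
$$\sum_{I\subseteq J}\frac{\Lambda\delta_I}{\delta_{J\cup\{j\}}}\cdot\frac{\Lambda\delta_I}{\delta_J}\,K^{|I|-|J|}\le\frac{2^a\Lambda^2}{\tau}=\frac K{8a}.$$

Activity in coordinate $j$ does not depend on the colours in that coordinate. Hence, with probability at least $1-1/(8a)$, no other active vertex of $H$ in coordinate $j$ has the colour of $e_j$. The same holds for $e'_j$ in $H'$. Call $(e,e')$ *clean* if both statements hold for all $j\in P$. This has conditional probability at least $3/4$.

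**Disjoint coordinates.** For $j\in A\setminus P$, inequality (4) fails for every subset of $P$. The conditional expected number of pairs $(f,f')\in M$ with $f_j=e_j$ is therefore at most
$$\sum_{I\subseteq P}\Lambda^2\delta_{I\cup\{j\}}\delta_ID_S^2K^{|I|-|P|}\le2^a\Lambda^2\tau\mu/\beta^2.$$
The same bound holds for $f'_j=e'_j$. Put $\Delta=c\Lambda^2\tau\mu/\beta^2$. By Markov's inequality, with conditional probability at least $3/4$, at most $\Delta$ pairs of $M$ share a vertex with $(e,e')$ in a coordinate of $A\setminus P$. This count includes $(e,e')$ itself when $P\ne A$.

**Selection.** Call a pair of $M$ *good* if it is clean and satisfies this last bound. The expected number of good pairs is at least $\mu/2$. Fix a colouring that attains this number.

If $P\ne A$, greedily select good pairs that share no vertices in the coordinates of $A\setminus P$. This yields at least $\mu/(2\Delta)=\beta^2K/(2c^2\Lambda^4)$ pairs.

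If $P=A$, select all good pairs. We have $D_S^2K^{|S|}\ge D_\emptyset^2\ge(\beta n/\Lambda)^2$ and $n^2\ge K^{a+1}$. So their number is at least $\mu/2\ge\beta^4K/(2\Lambda^2)$.

For distinct selected pairs $(e,e')$ and $(f,f')$, we claim that $e_i=f_i$ iff $e'_i=f'_i$, for every $i$. For $i\in S$ both equalities hold, and for $i\in A\setminus P$ neither does. For $i\in P$ all four vertices are active, so by cleanness each equality holds iff the two pairs have the same colour in coordinate $i$. The selected pairs therefore define an isomorphism between subgraphs of the required size. ∎

*Proof of Theorem 2(a).* Choose an integer $N$ with $\gamma<2/(a+1)-4/N$, and put $\Lambda=\lceil n^{1/N}\rceil$. Given $\Phi$, compute $\varphi$ and $B$ as in (1). Give each $e\in B$ the vector $(\lfloor\log_\Lambda d_J(e)\rfloor)_{J\subseteq[a]}$, whose entries lie in $\{0,\dots,N\}$.

The *shape* of $\Phi$ consists of $\varphi$ and a most frequent vector, with ties broken by a fixed rule. There are $O(1)$ shapes, and the shape is computable in polynomial time. The advice for $n$ is the set of shapes of realisable specifications with $n$ objectives. The algorithm accepts iff the shape of $\Phi$ is in this set.

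Every realisable specification is accepted. Conversely, suppose that $\Phi$ has the same shape as a realisable $\Phi'$ with $n$ objectives. Apply Lemma 10 to their two $a$-graphs, with $D_J$ the powers of $\Lambda$ given by the common vector, and with the constant $\beta=1/(|T|a^a(N+1)^{2^a})$. It shows that $\Omega(n^{2/(a+1)-4/N})$ objectives of $\Phi$ are a renaming of a subset of $\Phi'$, and hence are jointly realisable.

For large $n$ this number is at least $k(n)$, so acceptance is correct. The finitely many remaining inputs are handled by a table. ∎

## 8 Conclusions

For fixed templates of arity $a$, the best exponent of a deterministic polynomial-time approximation to max-guarantee synthesis is $1-1/a$. For every smaller exponent, running the exact algorithm on arbitrary blocks is optimal in the worst case, up to the constant in the exponent of the running time. Advice moves the threshold of the gap problem from $1/a$ to $2/(a+1)$.

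Our hard templates are large and artificial, and it would be useful to know which common specification patterns allow better ratios. We also leave open the boundary case $\gamma=2/(a+1)$ with advice, and whether the EXPTIME-hardness holds under uniform reductions.
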